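# Error Feedback for 1-Bit LANS with Exact Gradients: Divergence and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed LANS (CLAN) passes error-compensated gradients to a normalized adaptive optimizer. It has trained BERT with one bit per coordinate, but its convergence guarantee needs a compressor that becomes lossless as the horizon grows. We determine, up to constant factors, the dimensions in which the 1-bit method converges with exact gradients. We consider one block of size $d$, no weight decay, a bounded monotone scaling function, and momentum $\beta_1\ge 1/2$. If $d\ge 2000(1-\beta_1)^{-2}$, there is a smooth convex objective on which the loss tends to infinity. This happens for every non-increasing learning rate sequence with infinite sum, from a half-space of starting points. Conversely, if $d\le c(1-\beta_1)^{-2}$ for a small constant $c$, the method converges at rate $\mathcal O(1/\sqrt T)$ on every smooth objective that is bounded below. The positive result also covers one worker with large stochastic batches. Both results hold for LAMB as well.

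## 1 Introduction

Large Transformer models are often pretrained with LAMB [2] or LANS [3], which normalize the update of each layer. Their communication cost can be reduced by sending only the signs of a gradient and one shared scale. Error feedback [4, 5] stores what a message loses and adds it to the next gradient. For SGD, this restores convergence [5, 6].

Zhong et al. [1] combined these techniques in CLAN. Its 1-bit version matched the accuracy of LANS in their BERT experiments. However, their $\mathcal O(1/\sqrt T)$ guarantee for error feedback [1, Corollary 3] requires

$$\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2\qquad\text{with}\qquad \delta\ge 1-(\sqrt T-1)^{-2}.$$

The 1-bit compressor has $\delta=1/d$ in the worst case, so it is excluded. They suggest that strong compression is harmless in practice, partly because compression errors shrink with the gradient.

This leaves a basic question. *Does 1-bit CLAN converge when the gradients are exact and the learning rate is small?* We show that the answer depends on the dimension and the momentum. We work with one block, no weight decay, a bounded monotone scaling function, and the usual Lipschitz-gradient assumption. We make three contributions.

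1. For $\beta_1\ge1/2$ and $d\ge 2000(1-\beta_1)^{-2}$, we show that 1-bit CLAN can diverge on Huber regression with one data point. The same objective works for all non-increasing learning rates with infinite sum. Every smaller $\beta_1>0$ also fails in large enough dimension.
2. For $d\le c(1-\beta_1)^{-2}$, we prove an $\mathcal O(1/\sqrt T)$ rate for the unmodified method, with exact gradients or with one worker and batch size $T$. The threshold is therefore tight up to a constant factor.
3. We identify the cause of the failure. On our example, error feedback generates a cycle of period four from a constant gradient. The messages have the correct average, but normalization favors the steps at which the momentum points uphill.

## 2 Related Work

### 2.1 Adaptive Gradient Methods

Reddi et al. [7] made Adam fail by supplying a periodic sequence of gradients. Heilman and Mohanty [8] give recent constructions of this kind for Adam and Muon. Our example also exploits unequal weighting of the phases of a cycle, but the gradient is constant and the algorithm creates the cycle itself. Our positive result follows the standard approach of controlling a normalized step by the distance between momentum and gradient, as in Cutkosky and Mehta [9]. The new part is the bound on that distance.

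### 2.2 Gradient Compression

Tang et al. [10] gave experiments and an informal argument showing that error feedback interacts badly with Adam. Their 1-bit Adam, and later 1-bit LAMB [11], use a warm-up and then compress the momentum. Lu et al. [12] observed that 1-bit gradients give all coordinates the same adaptive learning rate, which we use in Lemma 1.

Convergence is known for other arrangements. These include error feedback with AMSGrad [13], Adam with quantization errors that vanish with $T$ [14], compression of differences to a running estimator [15], and error feedback around the normalization itself [16].

The closest negative result is due to Smirnova and Kravatskiy [17]. They show that sign-compressed variants of Muon without error feedback can ascend on linear functions. They also show that EF21-type feedback can diverge when applied after Muon's orthogonalization. That construction, like ours, uses a shared scale and a short cycle. Its objective is non-convex, depends on the learning rate, and keeps the signal being compressed oscillating. Our objective is convex and independent of the learning rate, and the signal being compressed never changes.

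With a fixed scale, each coordinate of 1-bit error feedback is a sigma-delta modulator, whose response to constant inputs is classical [18]. Here the scale is computed from the data and couples the coordinates.

## 3 Compressed LANS with One Bit per Coordinate

### 3.1 Error Feedback

Norms are Euclidean unless marked otherwise. The scaled sign compressor is

$$\mathcal C(v)=\frac{\|v\|_1}{d}\operatorname{sign}(v).$$

Since one bit encodes only two values, we take $\operatorname{sign}(0)=1$.

In the two-way scheme of [1], worker $i\in\{1,\dots,n\}$ sends $\mathcal C(g_{t,i}+e_{t,i})$ and stores the compression error as $e_{t+1,i}$. The server averages the messages and adds its own residual. It broadcasts the compressed result $p_t$ and stores the new error. All residuals start at zero.

### 3.2 Compressed LANS

Starting from $m_0=v_0=0$, CLAN computes

$$m_t=\beta_1m_{t-1}+(1-\beta_1)p_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)p_t^2.$$

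Let $\tilde m_t=m_t/(1-\beta_1^t)$ and $\tilde v_t=v_t/(1-\beta_2^t)$. Define the coordinate-wise ratios $r_t=\tilde m_t/(\sqrt{\tilde v_t}+\epsilon)$ and $c_t=p_t/(\sqrt{\tilde v_t}+\epsilon)$. As in the analysis of [1], we omit weight decay. The update of one block is then

$$x_{t+1}=x_t-\eta_t\,\phi(\|x_t\|)\,u_t,\qquad u_t=\beta_1\frac{r_t}{\|r_t\|}+(1-\beta_1)\frac{c_t}{\|c_t\|},$$

with $0/0=0$. We call this method *1-bit CLAN*.

**Lemma 1.** *Suppose that all workers compute the same gradient $g_t$ at each step. Then $e_1=0$ and*

$$q_t=g_t+e_t,\qquad s_t=\|q_t\|_1/d,\qquad p_t=s_t\operatorname{sign}(q_t),\qquad e_{t+1}=q_t-p_t,\tag{1}$$

$$u_t=\beta_1\frac{m_t}{\|m_t\|}+(1-\beta_1)\frac{p_t}{\|p_t\|}.\tag{2}$$

*Proof.* The workers send identical messages, and $\mathcal C(\mathcal C(v))=\mathcal C(v)$. Hence the server residual stays zero. Every entry of $p_t^2$ equals $s_t^2$, so all entries of $v_t$ are equal. Thus $r_t$ and $c_t$ are positive multiples of $m_t$ and $p_t$. ∎

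In particular, $n$, $\beta_2$ and $\epsilon$ have no effect when gradients are exact. For LAMB, (2) becomes $u_t=m_t/\|m_t\|$. The results below hold for both updates.

### 3.3 Convergence Analysis

#### 3.3.1 Assumptions

**Assumption 1 (Smoothness).** The gradient of $F$ is $L$-Lipschitz.

**Assumption 2 (Bounded noise).** For all $t$, $\mathbb E\|g_t-\nabla F(x_t)\|\le\sigma$.

**Assumption 3 (Scaling function).** The function $\phi$ is monotone, and $0<\alpha_l\le\phi\le\alpha_u$.

**Assumption 4 (Lower bound).** The infimum $F_*$ of $F$ is finite.

Assumption 3 includes constant functions and the usual clipping function. Assumption 1 differs from the coordinate-wise condition of [1]. That condition makes each partial derivative depend only on its own coordinate, so it admits only separable objectives. Our counterexample is not separable.

#### 3.3.2 Main Results

Let $\psi$ be the Huber loss, equal to $r^2/2$ for $|r|\le1$ and to $|r|-1/2$ otherwise. The function $F(x)=\psi(\langle g,x\rangle)$ is convex and smooth, has bounded gradients, and is minimized at the origin. The proofs of both theorems are in the appendix.

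**Theorem 1.** *Let $\beta_1\in[1/2,1)$ and $d\ge2000(1-\beta_1)^{-2}$, and let Assumption 3 hold. There are $g\in\mathbb R^d$ with $\|g\|_\infty=1$ and $R>0$ with the following property.*

*Run 1-bit CLAN with exact gradients on $F(x)=\psi(\langle g,x\rangle)$. Use any non-increasing positive learning rates with $\sum_t\eta_t=\infty$, and any starting point with $\langle g,x_1\rangle\ge R(1+\eta_1)$. Then $\nabla F(x_t)=g$ for all $t$, and*

$$\liminf_{T\to\infty}\frac{F(x_{T+1})}{\sum_{t\le T}\eta_t}\ge\frac{\alpha_l\|g\|}{60}.$$

*For $\beta_1\in(0,1/2)$, the same holds for every sufficiently large $d$, with $1/60$ replaced by a positive number depending on $\beta_1$ and $d$.*

To describe the construction, put

$$\rho=\frac{1-\beta_1}{1+\beta_1},\qquad a=\min\Big\{\frac{\rho}{20},\frac1{60}\Big\},\qquad g=\big(1,\underbrace{a,\dots,a}_{\lceil 3d/4\rceil},0,\dots,0\big).\tag{3}$$

We prove that, from zero residual, the messages approach the cycle in Table 1.

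**Table 1.** Limiting messages for the gradient (3).

| Gradient entry | Phase 1 | Phase 2 | Phase 3 | Phase 4 |
|---|---|---|---|---|
| $1$ | $1+a$ | $1-a$ | $1+a$ | $1-a$ |
| $a$ | $1+a$ | $-(1-a)$ | $1+a$ | $-(1-a)$ |
| $0$ | $1+a$ | $-(1-a)$ | $-(1+a)$ | $1-a$ |

Each row averages to the correct gradient entry. The first coordinate holds the shared scale near one. The second group alternates in sign, and its momentum alternates between $a+\rho>0$ and $a-\rho<0$.

The third group has no gradient, but it affects the normalization. For small $\rho$, its momentum has magnitude about $2\rho$ when the second group has the right sign, and $\mathcal O(\rho^2)$ when that sign is wrong. Division by $\|m_t\|$ therefore shortens the downhill steps more than the uphill steps. In high dimension, this outweighs the progress of the first coordinate.

The next theorem shows that a counterexample needs dimension of this order.

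**Theorem 2.** *Let Assumptions 1–4 hold, and suppose that $n=1$ or that the gradients are exact. Suppose also that*

$$d\le c\,(1-\beta_1)^{-2},\qquad c=\Big(\frac{\alpha_l}{166\,\alpha_u}\Big)^6 .$$

*Then 1-bit CLAN with constant learning rate $\eta$ satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|\le\frac{2(F(x_1)-F_*)}{\alpha_l\eta T}+K\Big(L\alpha_u\eta+\sigma+\frac{\|\nabla F(x_1)\|}{T}\Big),$$

*where $K=\mathcal O\big((\alpha_u/\alpha_l)(1-\beta_1)^{-21}\big)$ does not depend on $T$.*

Take $\eta=1/\sqrt T$. With bounded variance and batch size $T$, as in [1], we have $\sigma=\mathcal O(1/\sqrt T)$. The rate is then $\mathcal O(1/\sqrt T)$, with the compressor and the momentum fixed as $T$ grows.

The usual residual bound, of order $d\|g\|$, makes the momentum accurate only when $d$ is small compared with $(1-\beta_1)^{-1}$. To reach the exponent two, we show that the residual is, on average, large only on coordinates whose gradient entry has nearly maximal magnitude. On those coordinates, the messages are already accurate.

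**Corollary 1.** *Fix $\phi$ as in Assumption 3 and $\beta_1\in[1/2,1)$. Call $d$ safe if 1-bit CLAN, with exact gradients and $\eta=1/\sqrt T$, satisfies $\frac1T\sum_{t\le T}\|\nabla F(x_t)\|\to0$ for every starting point and every $F$ obeying Assumptions 1 and 4. Then every $d\le c(1-\beta_1)^{-2}$ is safe, and no $d\ge2000(1-\beta_1)^{-2}$ is safe.*

This follows from Theorem 2, and from Theorem 1 with $\langle g,x_1\rangle\ge2R$. The constants $c$ and $K$ are not optimized. Theorem 2 establishes the exponent of the threshold and gives no useful numerical bound at common momentum values.

## 4 Implications for Training Systems

**Block size.** At the customary value $\beta_1=0.9$, Theorem 1 applies from $d=200{,}000$. A $768\times768$ matrix of BERT-base has $589{,}824$ entries. The system of [1] by default compresses only tensors of at least 1MB, which have at least $250{,}000$ single-precision entries. The counterexample therefore exists at practical block sizes.

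**Choice of compressor.** On the half-space $\langle g,x\rangle\ge1$ of our example, full-precision LANS descends at every step. So does the 1-bit method without error feedback, for which $u_t=\operatorname{sign}(g)/\sqrt d$. Top-$k$ with error feedback never ascends there, because all its messages and residuals are nonnegative. The failure comes from combining the scaled sign, error feedback and normalization.

**Scope.** Theorem 1 is a worst-case result and is consistent with the experiments of [1]. The example has many equal partial derivatives, and we do not claim that its cycle survives independent gradient noise.

## 5 Conclusion

With exact gradients and $\beta_1\ge1/2$, the dimension up to which 1-bit CLAN converges on all smooth, lower-bounded objectives has order $(1-\beta_1)^{-2}$. Above it, error feedback can turn a constant gradient into sustained ascent, and a smaller learning rate does not help. Two cases remain open: separable objectives above the threshold, and several workers with different stochastic gradients below it.

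## Appendix A: Proof

We write $\beta=\beta_1$ and $r_+=\max\{r,0\}$.

### A.1 Divergence Analysis

Let $h=1/d$, $w=\lceil3d/4\rceil/d$ and $z=1-h-w$ be the fractions of coordinates in the three groups of (3).

**Lemma 2.** *Let $0<a\le1/60$ and $h\le a^2$. Run (1) from $e_1=0$ with the constant input $g=(1,a,\dots,a,0,\dots,0)$. Up to a shift of phase, the difference between $p_t$ and the cycle of Table 1 tends to zero.*

*Proof.* We have $h\le1/3600$, $w\in[0.75,0.751]$ and $z\in[0.249,0.25]$. The vector $q_t$ is constant on each group. Call its three values $Q_t,y_t,\zeta_t$, so that

$$s_t=h|Q_t|+w|y_t|+z|\zeta_t|.$$

Define

$$S_t=2hQ_t-h,\qquad D_t=s_t-S_t,\qquad E_t=(|\zeta_t|-s_t)_+,\qquad E^y_t=(|y_t|-s_t)_+.$$

By (1), for some $\vartheta_t\in[-1,1]$,

$$|\zeta_{t+1}|=\big||\zeta_t|-s_t\big|=s_t-|\zeta_t|+2E_t,\qquad |y_{t+1}|=s_t-|y_t|+2E^y_t+\vartheta_ta.\tag{4}$$

Suppose that $Q_t$ and $Q_{t+1}$ are positive. Then $Q_{t+1}=Q_t-s_t+1$. Substituting (4) into the formula for $s_{t+1}$, and using $w|y_t|+z|\zeta_t|=s_t-hQ_t$, gives

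$$S_{t+1}=S_t+2h(1-s_t),\qquad D_{t+1}=2wE^y_t+2zE_t+w\vartheta_ta.\tag{5}$$

**Step 1: Bounds valid at all times.** We show by induction that

$$Q_t\ge1,\qquad S_t\le1+a,\qquad -a\le D_t\le3a,\qquad E_t\le4a,\qquad E^y_t\le\tfrac54a.\tag{6}$$

At $t=1$ we have $Q_1=1$, $S_1=h$, $D_1=wa$, $E_1=0$ and $E^y_1\le a$.

Assume (6) at time $t$. Then $s_t\le2hQ_t+3a\le Q_t$, so $Q_{t+1}\ge1$ and (5) applies. It gives

$$S_{t+1}-1=(1-2h)(S_t-1)-2hD_t\le a.\tag{7}$$

The scale $s_t$ is a weighted mean of $Q_t,|y_t|,|\zeta_t|$, and $Q_t\ge s_t$. So at most one of $E_t$ and $E^y_t$ is positive. Both $2wE_t^y$ and $2zE_t$ are at most $2a$, and hence $-wa\le D_{t+1}\le3a$.

Since $s_t\le1+4a$, it follows that

$$s_t-s_{t+1}=2h(s_t-1)+D_t-D_{t+1}\le(8h+3+w)a\le4a.$$

Together with $|\zeta_{t+1}|\le\max\{s_t,E_t\}$, this yields $E_{t+1}\le4a$.

Finally, $S_t$ and $S_{t+1}$ are positive, and

$$|y_{t+1}|\le\max\{s_t,E^y_t\}+a\le S_t+4a\le S_{t+1}+5a.$$

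Since $s_{t+1}\ge\frac12S_{t+1}+\frac34|y_{t+1}|$, we obtain

$$|y_{t+1}|-s_{t+1}\le\tfrac14|y_{t+1}|-\tfrac12S_{t+1}\le\tfrac54a.$$

This proves (6).

**Step 2: The second group alternates.** The identity in (7) and $D_t\le3a$ imply $\liminf S_t\ge1-3a$. Thus $|s_t-1|\le5a$ for all large $t$, and we consider only such times from now on. Moreover,

$$w|y_t|\le s_t-hQ_t\le\tfrac12S_t+D_t\le\tfrac12+\tfrac72a.$$

So $|y_t|<3/4<s_t-a$. Consequently $E^y_t=0$, the sign of $y_t$ changes at every step, and $\vartheta_t=-\operatorname{sign}(y_t)$.

Call $t$ *high* if $y_t\ge0$. At large high times, (5) gives

$$D_t=wa+2zE_{t-1},\qquad D_{t+1}=-wa+2zE_t.\tag{8}$$

**Step 3: The third group enters the cycle.** For a large high time $t$, put

$$X_t=|\zeta_{t+1}|-s_{t+1},\qquad k_t=2wa+2h(s_t-1)\in[1.4a,1.6a].$$

Then $|\zeta_{t+2}|=|X_t|$ and $E_{t+1}=(X_t)_+$. By (4), (5) and (8),

$$X_t=k_t+2zE_{t-1}+(2-2z)E_t-|\zeta_t|.\tag{9}$$

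If $X_t\le0$, then $|\zeta_{t+2}|\le|\zeta_t|-1.4a$. This cannot continue forever, so $X_t>0$ at some large high time.

At any such time $E_t=0$, since otherwise $|\zeta_{t+1}|=E_t\le4a<s_{t+1}$. Also $E_{t-1}\le|\zeta_t|$ by (4). So (9) gives $X_t\le1.6a$. Therefore $0<|\zeta_{t+2}|=E_{t+1}\le1.6a$ and $E_{t+2}=0$. Applying (9) again,

$$X_{t+2}=k_{t+2}-(1-2z)|\zeta_{t+2}|\ge1.4a-0.502\cdot1.6a>0.$$

By induction, every sufficiently large high time satisfies $X_t>0$, $0<|\zeta_t|<s_t$, and

$$|\zeta_{t+2}|=k_t-(1-2z)|\zeta_t|,\qquad s_t=S_t+wa+2z|\zeta_t|,\qquad s_{t+1}=S_{t+1}-wa.\tag{10}$$

Because $0<|\zeta_t|<s_t$, the sign of $\zeta$ changes from $t$ to $t+1$. Because $X_t>0$, it does not change from $t+1$ to $t+2$. All signs therefore agree with Table 1.

**Step 4: The scales converge.** At high times define

$$\hat\zeta_t=|\zeta_t|-a,\qquad \hat S_t=S_t-(1+a-wa-2za),\qquad \hat s_t=\hat S_t+2z\hat\zeta_t.$$

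Using $h+w+z=1$, equations (5) and (10) become

$$s_t=1+a+\hat s_t,\qquad s_{t+1}=1-a+\hat S_t-2h\hat s_t,$$

$$\hat\zeta_{t+2}=2h\hat s_t-(1-2z)\hat\zeta_t,\qquad \hat S_{t+2}=(1-2h)(\hat S_t-2h\hat s_t).$$

Let $V_t=\max\{|\hat\zeta_t|,|\hat S_t|\}$. Then $|\hat\zeta_{t+2}|\le(3h+0.502)V_t$ and $|\hat S_{t+2}|\le(1-2h+4hz)V_t$. Hence $V_{t+2}\le(1-h)V_t$, and $(s_t,s_{t+1})\to(1+a,1-a)$ along high times. ∎

**Proof of Theorem 1.** Use the vector $g$ of (3), and put $\chi=h/\rho^2$. If $\beta\ge1/2$ and $d\ge2000(1-\beta)^{-2}$, then

$$\rho\le\tfrac13,\qquad a=\tfrac{\rho}{20},\qquad \chi\le\tfrac1{500},\qquad h=400\chi a^2\le a^2.$$

So Lemma 2 applies. If $\beta<1/2$, it applies for all large $d$.

**Step 1: The limiting momentum.** The momentum recursion can be written as

$$(1+\rho)m_t=(1-\rho)m_{t-1}+2\rho\,p_t.$$

It is a contraction, so $m_t$ approaches the unique periodic response to Table 1. Put $\nu=2\rho/(1+\rho^2)$. Substitution shows that the three group values of this response in phases 1 and 2 are

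$$m^+=\big(1+a\rho,\ a+\rho,\ \nu(1+a\rho)\big),\qquad m^-=\big(1-a\rho,\ a-\rho,\ \nu(a-\rho)\big).$$

Phases 3 and 4 differ only in the sign of the third group. Viewing $m^\pm$ as vectors in $\mathbb R^d$, we have

$$\langle g,m^\pm\rangle/d=h(1\pm a\rho)+wa(a\pm\rho),$$

$$\|m^+\|^2/d=(h+z\nu^2)(1+a\rho)^2+w(\rho+a)^2,$$

$$\|m^-\|^2/d=h(1-a\rho)^2+(w+z\nu^2)(\rho-a)^2.$$

Over two consecutive phases, the values of $\langle g,p_t\rangle/\|p_t\|$ add up to $2/\sqrt d$. By (2),

$$\langle g,u_t+u_{t+1}\rangle\to\beta P+\frac{2(1-\beta)}{\sqrt d},\qquad P=\frac{\langle g,m^+\rangle}{\|m^+\|}+\frac{\langle g,m^-\rangle}{\|m^-\|}.\tag{11}$$

For LAMB the limit is $P$. Write the limit as $-2\gamma\|g\|$.

**Step 2: The drift is uphill.** First let $\beta\ge1/2$. Then $1.8\rho\le\nu\le0.6$ and $a\rho\le1/180$, which give

$$\frac{\langle g,m^+\rangle}{d\rho^2}\le0.002\cdot1.01+0.751\cdot0.0525<0.0415,$$

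$$\frac{\|m^+\|^2}{d\rho^2}\ge0.249\cdot1.8^2+0.75\cdot1.05^2>1.278^2,$$

$$\frac{\langle g,m^-\rangle}{d\rho^2}\le0.002-0.75\cdot0.0475<-0.0336,$$

$$\frac{\|m^-\|^2}{d\rho^2}\le0.002+(0.751+0.09)\cdot0.95^2<0.8725^2.$$

Hence $P\le(0.0325-0.0385)\rho\sqrt d=-0.006\,\rho\sqrt d$. Also $2/\sqrt d=2\chi\rho\cdot\rho\sqrt d\le0.0014\,\rho\sqrt d$. So the limit in (11) is at most $-0.0023\,\rho\sqrt d$. Since

$$\|g\|=\rho\sqrt d\,\sqrt{\chi+w/400}\le0.0623\,\rho\sqrt d,$$

we get $\gamma\ge1/55$.

Now fix $\beta<1/2$ and let $d\to\infty$. Since $a<\rho$, the ratio $P/\sqrt d$ tends to

$$\frac{3a}{4}\left[\Big(\frac34+\frac{\nu^2}{4}\Big(\frac{1+a\rho}{\rho+a}\Big)^2\Big)^{-1/2}-\Big(\frac34+\frac{\nu^2}{4}\Big)^{-1/2}\right].$$

This is negative, because $1+a\rho-(\rho+a)=(1-a)(1-\rho)>0$. Thus $\gamma>0$ for all large $d$.

**Step 3: Learning rates and scaling.** Let $u_t$ still denote the directions generated by the constant input $g$, and put $b_t=-\langle g,u_t\rangle$. Then $|b_t|\le\|g\|$, and the averages of $b_t$ tend to $\gamma\|g\|$. So there is $A\ge0$, depending only on $\beta$ and $d$, such that

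$$\sum_{t\le T}\Big(b_t-\tfrac{23}{24}\gamma\|g\|\Big)\ge-A\qquad\text{for all }T.$$

Since $\eta_t$ is non-increasing, summation by parts gives

$$\sum_{t\le T}\eta_tb_t\ge\tfrac{23}{24}\gamma\|g\|\sum_{t\le T}\eta_t-A\eta_1.$$

The function $\phi$ has a limit $\phi_\infty\in[\alpha_l,\alpha_u]$ at infinity. Choose $R_0\ge1$ such that $|\phi(r)-\phi_\infty|\le\gamma\phi_\infty/24$ for all $r\ge R_0/\|g\|$.

Suppose that $\langle g,x_t\rangle\ge R_0$ for all $t\le T$. Then the first $T$ gradients equal $g$, so the algorithm uses the directions $u_1,\dots,u_T$. Therefore

$$\langle g,x_{T+1}\rangle\ge\langle g,x_1\rangle-\alpha_uA\eta_1+\tfrac{11}{12}\gamma\alpha_l\|g\|\sum_{t\le T}\eta_t.\tag{12}$$

With $R=\max\{R_0,\alpha_uA\}$, the right side is at least $R_0$. By induction, (12) holds for every $T$. The theorem follows from $F(x_{T+1})=\langle g,x_{T+1}\rangle-\frac12$ and $\frac{11}{12}\cdot\frac1{55}=\frac1{60}$. ∎

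### A.2 Convergence Analysis

Put

$$W=\frac1{1-\beta},\qquad \theta=\frac{\sqrt d}{W},\qquad M=8W^4,\qquad N=\lceil M^2W^2\rceil.$$

Throughout this section $\theta\le1/3$. Thus $W^2\ge9d$ and $1/W\le\theta\le\theta^{2/3}\le\theta^{1/3}$.

In (1) we have $\langle q_t,p_t\rangle=\|p_t\|^2=ds_t^2$. Together with $\|q_t\|_1\ge\|q_t\|$, this gives

$$\|e_{t+1}\|^2=\|q_t\|^2-ds_t^2,\qquad \|p_t\|\le\|q_t\|,\qquad \|e_{t+1}\|\le\Big(1-\frac1{2d}\Big)\|q_t\|.\tag{13}$$

**Lemma 3.** *Let $g\ne0$ and $\tau\ge1$. Suppose that*

$$\|q_\tau\|+\|m_{\tau-1}\|\le M\|g\|_\infty,\qquad \sum_{t=\tau+1}^{\tau+N}\|g_t-g\|\le\|g\|_\infty.$$

*Then*

$$\frac1N\sum_{t=\tau}^{\tau+N-1}\|m_t-g\|\le40\,\theta^{1/3}\|g\|.$$

*Proof.* Relabel time so that $\tau=1$, and rescale so that $\|g\|_\infty=1$. Then $1\le\|g\|\le\sqrt d$. Put $\xi_t=g_t-g$ and $\mu=\|g\|_1/d\in[1/d,1]$. A bar denotes the average over $t=1,\dots,N$.

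By (13), $\|q_t\|\le M+2d^{3/2}+1\le2M$ for $t\le N+1$. Summing $p_t-g=q_t-q_{t+1}+\xi_{t+1}$ gives

$$\|\bar p-g\|\le4M/N.\tag{14}$$

Hence $\bar s\ge\|\bar p\|_\infty\ge1-4M/N$, and $\overline{s^2}\ge1-8M/N\ge1-\mu$.

**Step 1: An energy bound.** Define

$$H_{t,j}=(|q_{t,j}|-s_t)_+,\qquad U_t=\sum_j(1-|g_j|)H_{t,j}\ge0.$$

We have $|e_{t+1,j}|=\big||q_{t,j}|-s_t\big|\le s_t+H_{t,j}$. The numbers $|q_{t,j}|-s_t$ sum to zero, so

$$2\sum_jH_{t,j}=\|e_{t+1}\|_1\le d\big(s_{t+1}+\mu+\|\xi_{t+1}\|\big).$$

It follows that

$$2\langle g,e_{t+1}\rangle\le2d\mu s_t+d\big(s_{t+1}+\mu+\|\xi_{t+1}\|\big)-2U_t.$$

On the other hand, $q_{t+1}-\xi_{t+1}=e_{t+1}+g$ and $\|g\|^2\le d\mu$. So (13) gives

$$\|q_{t+1}\|^2\le\|q_t\|^2-ds_t^2+2\langle g,e_{t+1}\rangle+d\mu+4M\|\xi_{t+1}\|.$$

Combine these two inequalities, average over $t$, and divide by $d$. The boundary terms and the terms in $\xi$ contribute at most $(M^2+6M+1)/N\le\mu$. We obtain

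$$\overline{s^2}+2\bar U/d\le(1+2\mu)\bar s+3\mu.$$

Since $\bar s^2\le\overline{s^2}$, this forces $\bar s\le1+5\mu$. The right side is then at most $1+20\mu$. Using $\overline{s^2}\ge1-\mu$, we conclude that

$$\bar s\le6,\qquad \overline{s^2}\le1+20\mu,\qquad \bar U\le11\|g\|_1.\tag{15}$$

**Step 2: Splitting the coordinates.** Let $\kappa=\theta^{2/3}\le1/2$. If $\mu\le\kappa$, put $J=\{j:|g_j|\ge1-\kappa\}$. Otherwise put $J=\emptyset$. Let $I$ be the complement of $J$.

On $J$, the messages are accurate. Indeed, $|J|\le4\|g\|^2$, and (14) and (15) give

$$\overline{\|(p_t-g)_J\|^2}=|J|\,\overline{s^2}-\|g_J\|^2-2\langle g_J,(\bar p-g)_J\rangle\le22\kappa|J|+\frac{8M\|g\|}{N}\le100\kappa\|g\|^2.\tag{16}$$

On $I$, the residual is small. If $\mu\le\kappa$, then $\sum_{j\in I}H_{t,j}\le U_t/\kappa$. If $\mu>\kappa$, then $\sum_jH_{t,j}\le ds_t\le s_t\|g\|_1/\kappa$. In both cases, (15) bounds the average of this sum by $11\|g\|_1/\kappa$. Therefore

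$$\overline{\|(e_{t+1})_I\|}\le6\sqrt d+\frac{11\|g\|_1}{\kappa}\le\frac{14\sqrt d\,\|g\|}{\kappa}.\tag{17}$$

**Step 3: The momentum.** Unrolling the momentum recursion on $J$, with $\|m_0-g\|\le2M$, gives

$$\sum_{t=1}^N\|(m_t-g)_J\|\le2MW+\sum_{t=1}^N\|(p_t-g)_J\|.$$

For the other coordinates, put $f_t=m_t-g+(1-\beta)e_{t+1}$. Then $f_1=\beta m_0+(1-\beta)q_1-g$ has norm at most $2M$. For $t\ge2$,

$$f_t=\beta f_{t-1}+(1-\beta)^2e_t+(1-\beta)\xi_t.$$

Unrolling this recursion on $I$ yields

$$\sum_{t=1}^N\|(m_t-g)_I\|\le2MW+1+2(1-\beta)\sum_{t=1}^N\|(e_{t+1})_I\|.$$

Adding the two bounds and using (16) and (17), we get

$$\overline{\|m_t-g\|}\le\Big(10\sqrt\kappa+\frac{28\,\theta}{\kappa}\Big)\|g\|+\frac{5MW}{N}\le40\,\theta^{1/3}\|g\|.\qquad∎$$

**Proof of Theorem 2.** Lemma 1 applies, and the condition on $d$ says that $83\,\theta^{1/3}\le\alpha_l/(2\alpha_u)$. In particular, $\theta\le1/3$. For the analysis, let the algorithm run for $T+N$ steps.

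Write $\nabla_t=\nabla F(x_t)$ and $\Lambda=L\alpha_u\eta N$. Since $\|u_t\|\le1$, we have $\|\nabla_t-\nabla_\tau\|\le\Lambda$ whenever $|t-\tau|\le N$.

Define $\ell_t(g)=\|g\|-\langle g,u_t\rangle$. This function is 2-Lipschitz and satisfies $0\le\ell_t(g)\le2\|g\|$. The standard inequality $\langle g,m\rangle/\|m\|\ge\|g\|-2\|m-g\|$ and (2) give

$$\ell_t(g)\le2\|m_t-g\|+2(1-\beta)\|g\|.\tag{18}$$

For each $\tau\le T$, put

$$Y_\tau=\|q_\tau\|+\|m_{\tau-1}\|,\qquad \Xi_\tau=\sum_{t=\tau+1}^{\tau+N}\|g_t-\nabla_\tau\|.$$

If the hypotheses of Lemma 3 hold with $g=\nabla_\tau$, we combine that lemma with (18). Otherwise $\|\nabla_\tau\|\le\sqrt d\,(\Xi_\tau+Y_\tau/M)$, and we use $\ell_t(g)\le2\|g\|$. In both cases,

$$\frac1N\sum_{t=\tau}^{\tau+N-1}\ell_t(\nabla_t)\le82\,\theta^{1/3}\|\nabla_\tau\|+2\Lambda+2\sqrt d\Big(\Xi_\tau+\frac{Y_\tau}{M}\Big).\tag{19}$$

Assumption 2 gives $\mathbb E\,\Xi_\tau\le N(\Lambda+\sigma)$. By (13) and the zero initialization,

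$$\sum_{t\le T}\|m_t\|\le\sum_{t\le T}\|q_t\|\le2d\sum_{t\le T}\|g_t\|.$$

Since $8d^{3/2}/M\le1/W$, it follows that

$$\frac{2\sqrt d}{M}\sum_{\tau\le T}\mathbb E\,Y_\tau\le\frac1W\sum_{t\le T}\mathbb E\|g_t\|\le\theta^{1/3}\sum_{t\le T}\mathbb E\|\nabla_t\|+T\sigma.$$

Now sum (19) over $\tau\le T$. Each time $t\in[N,T]$ lies in exactly $N$ windows. Each time $t<N$ satisfies $\ell_t(\nabla_t)\le2(\|\nabla_1\|+\Lambda)$. Collecting terms,

$$\sum_{t\le T}\mathbb E\,\ell_t(\nabla_t)\le83\,\theta^{1/3}\sum_{t\le T}\mathbb E\|\nabla_t\|+6\sqrt d\,N^2\Big[T(L\alpha_u\eta+\sigma)+\|\nabla_1\|\Big].\tag{20}$$

Finally, smoothness and $\ell_t\ge0$ imply

$$F(x_{t+1})\le F(x_t)-\eta\alpha_l\|\nabla_t\|+\eta\alpha_u\ell_t(\nabla_t)+\tfrac12L\eta^2\alpha_u^2.$$

Sum over $t\le T$, take expectations, and insert (20). Because $83\,\theta^{1/3}\alpha_u\le\alpha_l/2$, dividing by $\eta\alpha_lT/2$ gives the stated bound with

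$$K=13\,\frac{\alpha_u}{\alpha_l}\sqrt d\,N^2=\mathcal O\Big(\frac{\alpha_u}{\alpha_l}W^{21}\Big).\qquad∎$$
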